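# Strong Consistency of Non-parametric Regression Estimates under Adaptive Censoring, by Exact Recovery of an I.I.D. Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider i.i.d. copies $(X_i,Y_i)$ of a random vector $(X,Y)$ in $R^d\times R$ with $E|Y|<\infty$, where $Y_i$ is right censored by $t_i$. Zheng [4] obtained strongly consistent nearest neighbor estimates of $m(x)=E(Y|X=x)$ when $Y$ is bounded and the $t_i$ are i.i.d., with a continuous distribution extending beyond that of $Y$.

Here the $t_i$ may be arbitrary, and may be chosen in view of the earlier data, provided that $(X_i,Y_i)$ is independent of $t_i$ and the past jointly. Suppose that every level which $Y$ can reach is reached by infinitely many $t_i$. We show that an explicit rearrangement of the uncensored pairs is then *exactly* an i.i.d. sequence with the law of $(X,Y)$. Hence every estimate, linear or not, that is strongly consistent for complete data yields one that is strongly consistent for censored data. In particular $E|Y|<\infty$ suffices. The condition on the levels cannot be dropped. For i.i.d. censoring, $n$ observations yield $(q+o(1))n$ complete pairs a.s., where $q=P(t_1\ge \operatorname{ess\,sup}Y)$, and no exact method attains a larger constant.

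---

Throughout, $\xi=(X,Y)$ is a random vector in $R^d\times R$ with law $Q$ and $E|Y|<\infty$, $\mu$ is the law of $X$, and $\xi_i=(X_i,Y_i)$, $i\ge1$, are independent copies of $\xi$. Given $x$, list the first $n$ indices as $R_1,\dots,R_n$ in increasing order of $\|X_i-x\|$, the smaller index going first in a tie. The nearest neighbor estimate of $m(x)=E(Y|X=x)$ studied by Stone [1] is

$$m_n(x)=\sum_{i=1}^nV_{ni}Y_{R_i},\qquad V_{ni}\ge0,\quad\sum_{i=1}^nV_{ni}=1.\tag{1}$$

Extending a theorem of Devroye [2], Chen Xiru [3] proved that $m_n(x)\to m(x)$ a.s. for $\mu$-almost all $x$ under three conditions:

(B1) $|Y|$ is at most a constant.

(B2) For some integers $k=k_n$ with $k/n\to0$ and $k/\log n\to\infty$, one has $\sum_{i>k}V_{ni}\to0$ and $(\log n)\sum_{i\le k}V_{ni}^2\to0$.

(B3) $\sup_n\max_{|I|\le\varepsilon k}\sum_{i\in I}V_{ni}\to0$ as $\varepsilon\to0$.

Walk [5] reached the same conclusion for every integrable $Y$. His theorem covers the weights

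(W) $V_{ni}=1/k$ for $i\le k=\lceil n^\beta\rceil$, where $0<\beta<1$.

Under right censoring one sees only

$$O_i=(X_i,Z_i,\delta_i),\qquad Z_i=\min(Y_i,t_i),\qquad\delta_i=I_{(Y_i\le t_i)}.$$

Zheng [4] replaced $Y_i$ in (1) by a function of $(Z_i,\delta_i)$ with the same conditional mean, and estimated the censoring distribution $G$ in this function by the Kaplan–Meier method. His main result, Theorem 2 of [4], gives strong consistency under (B1)–(B3) and the following assumptions. The $t_i$ are i.i.d. and independent of the $\xi_i$. Both $G$ and the conditional distributions of $Y$ are continuous. The value $\gamma$ of $G$ at the upper end of the range of $Y$ is known and is less than one.

For i.i.d. censoring, Kohler, Máthé and Pintér [6] later proved strong $L_2$ consistency of several local averaging and least squares estimates with bounded $Y$, and Maillot and Viallon [7] found uniform rates for kernel estimates. Stute and Wang [8] and Stute [9] proved the strong law for Kaplan–Meier integrals of a fixed integrable function. Földes and Rejtő [10] treated the Kaplan–Meier estimator, without covariates, under independent censoring times with different distributions. Another line of work, including [11] and [12], lets $t_i$ depend on $X_i$ and estimates the conditional survival function on a bounded interval under smoothness conditions. That model is not considered here.

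In this paper we transform the data so as to restore the joint law of the whole sample, and not only a conditional mean. All almost sure theorems for complete data then carry over at once. Our model is the following.

(C) There are $\sigma$-fields $\mathcal F_0\subset\mathcal F_1\subset\cdots$ such that $\xi_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$, while $t_i\in(-\infty,\infty]$ is $\mathcal F_{i-1}$-measurable.

Any sequence $\{t_i\}$ independent of $\{\xi_i\}$ satisfies (C), since it can be included in $\mathcal F_0$. So does any rule that chooses $t_i$ from the earlier observations. Put

$$S(a)=P(Y>a),\qquad\tau=\sup\{a:S(a)>0\}\le\infty,$$

and for $-\infty\le a<\tau$ let $Q_a$ be the law of $\xi$ given $Y>a$. In place of the condition $\gamma<1$ we use the event

$$\Omega_0=\{\text{for every }b\text{ with }P(Y\ge b)>0,\ \ t_i\ge b\text{ for infinitely many }i\}.\tag{2}$$

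It is enough to test $b=\tau$ if $\tau$ is an atom of $Y$, and a sequence $b\uparrow\tau$ otherwise. No frequency is prescribed in (2), so the proportion of censored observations may tend to one.

We now describe the transformation. Take a row of places $1,2,3,\dots$, all vacant at first, and read $O_1,O_2,\dots$ in turn. If $\delta_i=0$, nothing is placed. If $\delta_i=1$, put the pair $(X_i,Z_i)$ in the $l_i$-th vacant place, where

$$l_i=1+\#\{j<i:\ \delta_j=0,\ Z_j\ge Z_i\}.\tag{3}$$

Let $\xi_j^*=(X_j^*,Y_j^*)$ be the pair that eventually occupies place $j$, if there is one. Let $N_n$ be the largest $N\ge 0$ such that places $1,\dots,N$ are all filled after step $n$. To any complete data estimate $m_N(x;\xi_1,\dots,\xi_N)$ we associate

$$\hat m_n(x)=m_{N_n}(x;\xi_1^*,\dots,\xi_{N_n}^*),\tag{4}$$

with $\hat m_n=0$ if $N_n=0$. This depends only on $O_1,\dots,O_n$. No censoring distribution has to be known or estimated.

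The idea of letting survivors stand in for a censored observation is that of Efron's redistribution to the right [13] and of the risk set imputation of Taylor, Murray and Hsu [14]. Asking for an exactly distributed output, and for its greatest possible length, follows von Neumann [15] and Elias [16], who treated biased coins. We know of no earlier use of rule (3).

The role that unbiasedness plays in [4] is played here by a martingale identity. After step $n$, let $a_1\ge\dots\ge a_u$ be the censored values seen so far. Almost surely they are all less than $\tau$. Set $a_0=\infty$ and $a_l=-\infty$ for $l>u$. Let $\Pi_n$ be the random product measure on $(R^d\times R)^\infty$ whose factor at a filled place is the unit mass at its content, and whose factor at the $l$-th vacant place is $Q_{a_l}$. Then $\Pi_0=Q^\infty$, and we claim that under (C)

$$E(\Pi_{n+1}(\Gamma)\mid\mathcal F_n)=\Pi_n(\Gamma)\quad\text{for every Borel set }\Gamma.\tag{5}$$

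To prove this, condition on $\mathcal F_n$, which fixes the row, the $a_l$ and $t=t_{n+1}$. Take independent $\eta_l=(X_l',Y_l')$ with laws $Q_{a_l}$, $l\ge1$, and write $\eta_l$ in the $l$-th vacant place. The completed row has law $\Pi_n$.

Define $r\in\{1,\dots,u+1\}$ by $a_r<t\le a_{r-1}$. Put $b_r=t$ and $b_l=a_{l-1}$ for $l>r$. The intervals $(a_l,b_l]$, $r\le l\le u+1$, some of which may be empty, partition $(-\infty,t]$. By (3), the pair $\xi_{n+1}$ is put in the $l$-th vacant place exactly when $Y_{n+1}\in(a_l,b_l]$.

The events

$$H_l=\{Y_l'\le b_l,\ Y_h'>b_h\text{ for all }h>l\}\quad(r\le l\le u+1),\qquad H=\{Y_h'>b_h\text{ for all }h\ge r\}$$

are disjoint and exhaustive. For $r\le l\le u+1$,

$$P(Y_h'>b_h\text{ for all }h>l)=\prod_{h=l+1}^{u+1}\frac{S(a_{h-1})}{S(a_h)}=S(a_l).$$

Therefore

$$P(H_l,\ \eta_l\in d(x,y))=I_{(a_l<y\le b_l)}\,Q(d(x,y)),\qquad P(H)=S(t).\tag{6}$$

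Given $H_l$ and $\eta_l=(x,y)$, the remaining variables $\eta_1,\dots,\eta_{l-1},\eta_{l+1},\dots$ are independent with laws $Q_{a_1},\dots,Q_{a_{l-1}},Q_{a_l},\dots$. So the conditional law of the completed row is the value of $\Pi_{n+1}$ when $\xi_{n+1}=(x,y)$.

If $S(t)>0$, then given $H$ the $\eta_h$ are independent with laws $Q_{a_1},\dots,Q_{a_{r-1}},Q_t,Q_{a_r},\dots$. So the conditional law of the row is the value of $\Pi_{n+1}$ when $\delta_{n+1}=0$.

By (C), the probabilities in (6) are precisely the conditional probabilities of these outcomes of step $n+1$. This proves (5).

Three examples illustrate the rule and the model.

**Example 1** Let the first six values of $Z$ be $3^+,\,1,\,5,\,2^+,\,4,\,1.5$, where $+$ marks censoring. The four uncensored values have $l_i=2,1,1,3$. The responses in the row are then $5,\,1,\,4$, vacant, vacant, $1.5$, and $N_6=3$.

**Example 2** Let $1\le Y\le2$. Take $t_i=3$ when $i$ is a power of 2, and $t_i=0$ otherwise. Then (C) and (2) hold. The responses of Example 2 in [4], with the Kaplan–Meier estimator capped at any $\gamma<1$, are bounded and vanish at all but $O(\log n)$ indices. By (B2) and (B3) the resulting estimate tends to 0, although $m\ge1$. Theorem 2 below shows that (4) is consistent.

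**Example 3** Let $t_1=0$ and $t_i=1+\max_{j<i}Z_j$. Then (C) holds, and $t_i$ is nondecreasing for $i\ge2$. If $P(Y\ge b)>0$, then a.s. $Y_i\ge b$ infinitely often. Each such step with $t_i<b$ raises the censoring time by at least one. Hence $P(\Omega_0)=1$.

**Theorem 1** Assume (C). Almost surely on $\Omega_0$ every place is filled, so that $N_n\to\infty$. For every Borel set $\Gamma$,

$$P\big(\Omega_0\cap\{(\xi_1^*,\xi_2^*,\dots)\in\Gamma\}\big)\le Q^\infty(\Gamma).\tag{7}$$

If $P(\Omega_0)=1$, then $\xi_1^*,\xi_2^*,\dots$ are i.i.d. with law $Q$, and $\Pi_n$ is their conditional law given $\mathcal F_n$.

**Proof** Let $c_n$ be the largest censored value among the first $n$ observations, with $c_n=-\infty$ if there is none. The sequence $c_n$ is nondecreasing and $c_n<\tau$. Step $n$ fills the first vacant place exactly when $c_{n-1}<Y_n\le t_n$.

Let $\Lambda_j$ be the part of $\Omega_0$ on which $j$ is the first place that is never filled. On $\Lambda_j$, at most $j-1$ steps fill the first vacant place. By Lévy's conditional form of the Borel–Cantelli lemma,

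$$\sum_nQ\{(x,y):c_{n-1}<y\le t_n\}<\infty\quad\text{a.s. on }\Lambda_j.\tag{8}$$

We deduce that $S(c_n)\to0$ a.s. on $\Lambda_j$. If not, the half-line $J=\{y:y>c_n\text{ for all }n\}$ has $Q\{y\in J\}>0$. Then there is a $b$ with

$$P(Y\ge b)>0,\qquad Q\{y\in J,\ y\le b\}>0.$$

Indeed, take $b=\tau$ if $\tau$ is an atom, and otherwise take $b<\tau$ close enough to $\tau$. By (2), infinitely many terms of (8) are at least $Q\{y\in J,\ y\le b\}$, which is impossible.

Suppose that $P(\Lambda_j)>0$. Since $S(c_n)\ge P(Y=\tau)$, the point $\tau$ is not an atom, and so $S(b)\to0$ as $b\uparrow\tau$. Fix $b<\tau$, and let $\Gamma_b$ be the set of rows whose $j$-th response exceeds $b$. Almost surely on $\Lambda_j$, for large $n$, the $j$-th factor of $\Pi_n$ is $Q_{c_n}$ and $c_n>b$. Thus $\Pi_n(\Gamma_b)=1$. Fatou's lemma and (5) give

$$P(\Lambda_j)\le Q^\infty(\Gamma_b)=S(b).$$

Letting $b\uparrow\tau$ gives a contradiction. Hence every place is filled a.s. on $\Omega_0$.

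If $\Gamma$ depends on finitely many coordinates, then $\Pi_n(\Gamma)=I_\Gamma(\xi_1^*,\xi_2^*,\dots)$ as soon as those places are filled. Fatou's lemma and (5) give (7) for these sets. They form an algebra, and the sets satisfying (7) form a monotone class, so (7) holds for all Borel sets.

If $P(\Omega_0)=1$, then for the same finite-dimensional $\Gamma$ the bounded martingale $\Pi_n(\Gamma)$ converges a.s. to $I_\Gamma(\xi_1^*,\xi_2^*,\dots)$. It is therefore the conditional expectation of this limit. Thus $\Pi_n$ is the conditional law of the row given $\mathcal F_n$. The case $n=0$ shows that the row has law $Q^\infty$. ∎

We come to the main result. By an *error* of a complete data estimate we mean any sequence of measurable functions $L_N(\xi_1,\dots,\xi_N)$. Examples are $|m_N(x)-m(x)|$ and $\int|m_N-m|^p\,d\mu$, possibly divided by a rate.

**Theorem 2** Assume (C).

(i) If $L_N(\xi_1,\dots,\xi_N)\to0$ a.s., then $L_{N_n}(\xi_1^*,\dots,\xi_{N_n}^*)\to0$ a.s. on $\Omega_0$.

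(ii) Let $\hat m_n$ be given by (1) and (4). Suppose that either (B1)–(B3) hold, or $E|Y|<\infty$ and (W) holds. Then for $\mu$-almost all $x$,

$$\lim_{n\to\infty}\hat m_n(x)=m(x)\quad\text{a.s. on }\Omega_0.$$

(iii) Conversely, let $t_i=\psi_i(U,O_1,\dots,O_{i-1})$, where the $\psi_i$ are measurable and the random element $U$ is independent of $\{\xi_i\}$. Suppose that $P(\Omega_0)<1$. Then there is a law $Q'$ such that, with the same rules $\psi_i$, no estimate based on $O_1,\dots,O_n$ is strongly consistent at $\mu$-almost all $x$ under both $Q$ and $Q'$. The law $Q'$ has the same $\mu$ and an integrable response, which is bounded if $Y$ is.

**Proof** (i) The set $\Gamma$ of rows along which $L_N\not\to0$ has $Q^\infty(\Gamma)=0$. By (7), $L_N(\xi_1^*,\dots,\xi_N^*)\to0$ a.s. on $\Omega_0$. Moreover $N_n\to\infty$ a.s. on $\Omega_0$.

(ii) Apply (i) to $|m_N(x)-m(x)|$ at each $x$ where the theorem of Chen, or that of Walk, gives a.s. convergence.

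(iii) Countably many levels suffice in (2). Hence there are a level $b$ with $P(Y\ge b)>0$ and an integer $r$ such that the event $D=\{t_i<b\text{ for all }i>r\}$ has positive probability. Let $e_i$ be independent fair $0$–$1$ variables, independent of everything else. Let $Q'$ be the common law of the pairs

$$(X_i,\ Y_i+e_iI_{(Y_i\ge b)}).$$

Its regression function is $m(x)+\frac12P(Y\ge b|X=x)$, which differs from $m(x)$ on a set of positive $\mu$-measure.

Run both experiments with the same $U$. On $D\cap\{e_1=\dots=e_r=0\}$ their censoring times and observations coincide, by induction on $i$. Indeed, a response is changed only if $i>r$ and $Y_i\ge b>t_i$, and then it is censored at $t_i$ in both experiments. This event has positive probability. At a point $x$ where the two regression functions differ, an estimate therefore cannot converge a.s. to the right value in both experiments. ∎

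Part (ii) gives strong consistency under the hypotheses of Theorem 2 of [4], with the same weights $V_{ni}$ but with (4) in place of the estimate used there. It needs no continuity, no gap between the supports, no knowledge of $\gamma$, and no independence or common distribution among the $t_i$. With the weights (W) it needs no bound on $Y$. Part (i) applies equally to nonlinear estimates, such as the truncated least squares estimates of [17, Chapter 10], which are strongly consistent in $L_2(\mu)$ whenever $EY^2<\infty$.

It remains to find how many complete pairs are recovered. For the rest of the paper we assume:

(I) The $t_i$ are i.i.d. with distribution $G$ and independent of $\{\xi_i\}$, and $P(t_1\ge b)>0$ whenever $P(Y\ge b)>0$.

Then (C) holds with all the $t_i$ measurable with respect to $\mathcal F_0$, and $P(\Omega_0)=1$. Write $\bar G(s)=P(t_1>s)$ and

$$q=\inf_{s<\tau}\bar G(s)=P(t_1\ge\tau),\qquad v_n=\inf_{s<\tau}\Big\{n\bar G(s)+\frac1{S(s)}\Big\}.\tag{9}$$

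In the setting of [4], $q\ge1-\gamma>0$. The number $v_n$ is informative also when $q=0$. For instance, if $Y$ and $t_1$ are exponential with rates $1$ and $\beta$, then $v_n$ has order $n^{1/(1+\beta)}$.

**Theorem 3** Under (I), $N_n/n\to q$ a.s. Moreover, for all positive integers $n$ and $N$,

$$P(N_n<N)\le6\sqrt{N/v_n}.\tag{10}$$

**Proof** Put

$$A(n,s)=\#\{i\le n:Z_i>s\},\qquad B(N,s)=\#\{j\le N:Y_j^*>s\}.$$

Different places are filled at different steps, so $B(N_n,s)\le A(n,s)$. By Theorem 1 and the strong law, $\limsup N_n/n\le\bar G(s)$ a.s. for each $s<\tau$. Hence $\limsup N_n/n\le q$ a.s.

Both lower bounds rest on one observation. Suppose that $N_n<n$. Then some observation is censored, so $c_n=t_i$ for an $i\le n$ with $\delta_i=0$. Each of the first $n$ observations with $Z>c_n$ is uncensored and was put in the first place vacant at that time. It therefore lies in one of the places $1,\dots,N_n$. Also, place $N_n+1$ can be filled only by a response exceeding $c_n$. Consequently

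$$N_n<N\le n\quad\Longrightarrow\quad B(N,c_n)>A(n,c_n).\tag{11}$$

Let $q>0$ and fix $0<\rho<\sigma<q$. If $N_n<\lfloor\rho n\rfloor$, then by (11) there is an $i\le n$ with $\delta_i=0$ such that, for $s=t_i$,

$$A(n,s)\le\sigma nS(s)\qquad\text{or}\qquad B(\lfloor\rho n\rfloor,s)\ge\sigma nS(s).\tag{12}$$

By the Glivenko–Cantelli theorem, a.s. for all $s<\tau$,

$$A(n,s)/n\to S(s)\bar G(s)\ge qS(s),\qquad B(\lfloor\rho n\rfloor,s)/n\to\rho S(s).$$

So each single censored $i$ satisfies (12) for only finitely many $n$. Let $D_i$ be the event that $\delta_i=0$ and that (12) holds with $s=t_i$ for some $n\ge i$. If $\sum_iP(D_i)<\infty$, it follows that a.s. $N_n\ge\lfloor\rho n\rfloor$ for all large $n$. We now prove that this sum is finite.

Choose $0<\lambda\le1$ so small that

$$\kappa=\min\{q(1-e^{-\lambda})-\lambda\sigma,\ \ \lambda\sigma-\rho(e^\lambda-1)\}>0.$$

Fix $s<\tau$ and write $p=S(s)$. Given $t_i=s$ and $\delta_i=0$, the counts $A(n,s)$, $n\ge i$, are partial sums of $n-1$ independent indicators, each with mean at least $qp$. Thus

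$$\exp\{-\lambda A(n,s)+(n-1)qp(1-e^{-\lambda})\},\qquad n\ge i,$$

is a nonnegative supermartingale with mean at most one. It is at least $e^{\kappa ip-1}$ whenever the first inequality in (12) holds. By the maximal inequality,

$$P\big(A(n,s)\le\sigma np\text{ for some }n\ge i\ \big|\ t_i=s,\ \delta_i=0\big)\le e^{1-\kappa ip}.\tag{13}$$

The second inequality in (12) needs more care, because the row depends on $\delta_i$. Regard $B$ as a function of the row. For $h=0,1$ let $\Gamma_{i,s}^h$ be the set of rows such that $B(\lfloor\rho n\rfloor,s)\ge\sigma np-h$ for some $n\ge i$. Under $Q^\infty$ the sequence

$$\exp\{\lambda B(\lfloor\rho n\rfloor,s)-\lfloor\rho n\rfloor p(e^\lambda-1)\}$$

is a supermartingale with mean at most one. As before,

$$Q^\infty(\Gamma_{i,s}^1)\le e^{1-\kappa ip}.\tag{14}$$

When $\delta_i=0$, a row with law $\Pi_i$ can be made from a row with law $\Pi_{i-1}$ as follows. Let $r$ be the position of $t_i$ in the decreasing list of censored values. For every $l\ge r$, move the entry of the $l$-th vacant place to the $(l+1)$-th vacant place. Then write an independent variable with law $Q_{t_i}$ in the $r$-th vacant place. Old entries move only to the right, and there is just one new entry. So no count $B(N,s)$ increases by more than one, and

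$$\Pi_i(\Gamma_{i,t_i}^0)\le\Pi_{i-1}(\Gamma_{i,t_i}^1)\quad\text{on }\{\delta_i=0\}.$$

Now $t_i$ is $\mathcal F_0$-measurable and $P(\delta_i=0|\mathcal F_{i-1})=S(t_i)$. The last assertion of Theorem 1 therefore gives

$$\begin{aligned}P\big(\delta_i=0,\ (\xi_j^*)\in\Gamma_{i,t_i}^0\ \big|\ \mathcal F_0\big)&=E\big(I_{(\delta_i=0)}\Pi_i(\Gamma_{i,t_i}^0)\ \big|\ \mathcal F_0\big)\\&\le S(t_i)\,E\big(\Pi_{i-1}(\Gamma_{i,t_i}^1)\ \big|\ \mathcal F_0\big)=S(t_i)\,Q^\infty(\Gamma_{i,t_i}^1).\end{aligned}$$

Combining this with (13) and (14),

$$\sum_{i\ge1}P(D_i)\le2e\,E\sum_{i\ge1}S(t_1)e^{-\kappa iS(t_1)}\le\frac{2e}{\kappa}<\infty.$$

Letting $\rho\uparrow q$, we obtain $N_n/n\to q$ a.s.

For (10) we use two standard inequalities. If $U_1,\dots,U_n$ are independent and uniform on $(0,1)$, then $\#\{i:U_i<w\}/(nw)$ is a reverse martingale in $w\in(0,1]$, with mean one and variance at most $1/(nw)$. Doob's inequalities and the quantile transformation give, for $K,L>0$,

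$$P\big(B(N,s)>KNS(s)\text{ for some }s\big)\le1/K,\tag{15}$$

$$P\big(A(n,s)<\tfrac12nS(s)\bar G(s)\text{ for some }s\text{ with }nS(s)\bar G(s)\ge L\big)\le4/L.\tag{16}$$

Write $v=v_n$. We may assume $36N<v$, since otherwise (10) is trivial. As $v\le n+1$, this implies $N\le n$. Take

$$K=\sqrt{v/(8N)},\qquad L=v/(2KN).$$

Then $KN\le v/4$ and $1/K+4/L=2\sqrt{8N/v}\le6\sqrt{N/v}$.

Suppose that $N_n<N$ while neither of the events in (15) and (16) occurs. Put $s=c_n$. By (11), $1\le B(N,s)\le KNS(s)$, so $1/S(s)\le KN\le v/4$. Definition (9) now gives $n\bar G(s)\ge v/2$, and hence $nS(s)\bar G(s)\ge L$. Therefore

$$A(n,s)\ge vS(s)/4\ge KNS(s)\ge B(N,s).$$

This contradicts (11), and (10) follows. ∎

When $q>0$, rates of convergence are thus preserved. Let $r_N$ be regularly varying with index $-\alpha$, and suppose that $\limsup L_N/r_N\le C$ a.s. for complete data. By Theorems 1 and 3,

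$$\limsup_{n\to\infty}\frac{L_{N_n}(\xi_1^*,\dots,\xi_{N_n}^*)}{r_n}\le q^{-\alpha}C\quad\text{a.s.}$$

Also, for $0<\rho<q$, the first $\lfloor\rho n\rfloor$ pairs are available with probability tending to one. Complete data limit distributions therefore apply to them unchanged.

Finally we show that Theorem 3 cannot be improved by another rule. Fix $G$. An *exact method* computes, from $O_1,\dots,O_n$ and an independent random element $U$, a list $\zeta_1,\dots,\zeta_{M_n}$ of points of $R^d\times R$ that extends its list at step $n-1$. We require that, for every $Q$ satisfying (I), $M_n\to\infty$ a.s. and the $\zeta_j$ are i.i.d. with law $Q$. The method may use $G$, and its points need not be observed pairs. By Theorem 1, rule (3) is an exact method for every $G$.

**Theorem 4** For every exact method and every $Q$ satisfying (I),

$$\limsup_{n\to\infty}M_n/n\le q\quad\text{a.s.},\qquad P(M_n\ge8Kv_n)\le2/K\quad\text{for all }K>0,\ n\ge1.$$

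**Proof** We use a change of measure of the kind familiar from hypothesis testing. Fix $s<\tau$ and $0<\theta<1$, and put $p=S(s)$. Choose $y_0\in(s,\tau)$ with $P(Y=y_0)=0$. Define $Q'$ by replacing $Y$ with $y_0$, independently with probability $\theta$, whenever $Y>s$. Then $Q'$ also satisfies (I). Write $P'$ for probabilities under $Q'$.

The replacement does not affect an observation with $Z\le s$. So the laws of $O_1$ under $Q$ and $Q'$ agree on $\{Z\le s\}$, while on $\{Z>s\}$ the second is at least $1-\theta$ times the first. Hence

$$P'(D)\ge(1-\theta)^hP(D)$$

for every event $D$ that is determined by $U,O_1,\dots,O_n$ and on which $A(n,s)\le h$.

For real $N,h>0$, let $D$ be the event that $M_n\ge N$, that $A(n,s)\le h$, and that none of $\zeta_1,\dots,\zeta_{\lceil N\rceil}$ has response $y_0$. By exactness, the last requirement has probability one under $P$, and probability $(1-\theta p)^{\lceil N\rceil}$ under $P'$. Thus

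$$P\big(M_n\ge N,\ A(n,s)\le h\big)\le(1-\theta)^{-h}e^{-\theta pN}.\tag{17}$$

Let $\rho>q$. Choose $s<\tau$ and $\sigma$ with $\bar G(s)<\sigma<\rho$, and then $\theta$ so small that $-\sigma\log(1-\theta)<\rho\theta$. With $N=\rho n$ and $h=\sigma np$, the right side of (17) is summable in $n$. By the strong law, a.s. $A(n,s)\le\sigma np$ for all large $n$. The Borel–Cantelli lemma now shows that a.s. $M_n<\rho n$ for all large $n$. This proves the first assertion.

For the second, choose $s<\tau$ with $n\bar G(s)+1/p\le2v_n$. Take $\theta=1/2$, $h=2Kv_np$ and $N=8Kv_n$. Markov's inequality gives $P(A(n,s)>h)\le1/K$. Since $v_np\ge1/2$, the right side of (17) is at most

$$e^{2Kv_np}\,e^{-4Kv_np}\le e^{-K}\le1/K.$$

Adding the two bounds finishes the proof. ∎

Under (I), rule (3) therefore attains the largest possible limiting proportion $q$. When $q=0$ it still attains the largest possible order in probability, namely $v_n$. This optimality is among exact methods. We do not claim that (4) has the smallest variance for a particular regression problem.
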